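# The Price of Two-Point Feedback in Gradually Evolving Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online convex optimization with losses of small deviation $D$, two loss values per round are known to give essentially the same dependence on $D$ as full information when the losses are linear, convex, or strongly convex. We show that this is not a general law, and we determine how badly it can fail. Take any class of smooth Lipschitz convex losses that contains the zero function, and an oblivious adversary with $T$ rounds and deviation budget $1\le D\le T$. If regret $V\ge1$ is achievable with full information, then regret
$$\min\{\sqrt D,\ (T/D)^{1/3}V\}$$
is achievable with two-point feedback, up to a factor polynomial in the dimension, the smoothness, and the logarithms of $T$ and of the aspect ratio of the feasible set. In dimension $O(\ln T)$, this is tight up to logarithmic factors over the whole range of $D$ and $V$. Up to such factors, the largest gap between the two models is therefore $T^{1/5}$, and a class with constant full-information regret can have two-point regret $\sqrt D$. For classes of linear losses, there is no gap beyond the polynomial factor. Our upper bounds use the minimax theorem and do not provide efficient algorithms.

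**Keywords:** Online Convex Optimization, Minimax Regret, Deviation, Two-Point Bandit.

## 1. Introduction

In online convex optimization, a player picks points from a convex set $\mathcal K\subseteq\mathbb R^n$ for $T$ rounds, pays according to convex losses $f_1,\dots,f_T$, and is compared with the best fixed point. Her regret should be small when the losses change slowly. Chiang et al. (2012) made this precise through the *deviation*
$$\sum_{t=2}^T\max_{x\in\mathcal K}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2. \tag{1}$$
For smooth losses of deviation $D$, they obtained regrets growing as $\sqrt D$ in general and as $\ln D$ under strong convexity, in the full-information setting.

In the two-point bandit setting of Agarwal et al. (2010), the player sees only the values of $f_t$ at two points that she plays. Duchi et al. (2015) and Shamir (2017) found the optimal worst-case rate for Lipschitz losses in this setting. Chiang, Lee and Lu (2013) showed that two points also recover both deviation bounds, up to factors depending on $n$ and $\ln T$. Yu et al. (2026) improved these bounds to $\tilde O(n^{3/2}\sqrt D)$ and $O(n\ln(nD))$, and Wang et al. (2026) treated general gradient predictions. For multi-armed bandits, Zhang (2026) proved a square-root deviation bound, answering a question of Bubeck et al. (2019).

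These results suggest that in a gradually evolving world, two points are as good as the whole function. However, each of them concerns a particular class of losses. Other classes have other minimax rates, determined by the curvature of the losses, the shape of $\mathcal K$, and the directions in which gradients may point. We ask whether the principle holds for all classes, and if not, what restricted feedback can cost.

We answer both questions for smooth Lipschitz losses and oblivious adversaries. For a class containing the zero function, let $R_{\rm full}$ and $R_{\rm two}$ be the two minimax regrets under a deviation budget $1\le D\le T$. Ignoring polynomial factors in the dimension, the smoothness and logarithms, we prove that every class satisfies
$$R_{\rm two}\lesssim\min\big\{\sqrt D,\ (T/D)^{1/3}(1+R_{\rm full})\big\}$$
(Theorem 12). We then construct classes in dimension $O(\ln T)$ that attain this bound throughout its range (Theorem 15). In particular, for every $D\le T^{2/5}$ there is a class with $R_{\rm full}\le1$ and $R_{\rm two}=\tilde\Omega(\sqrt D)$. Such a class is essentially as hard for a two-point player as the class of all convex losses. The gap disappears at $D=1$ and $D=T$, and it peaks at $D=T^{2/5}$.

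We also locate its source. A two-point player can always match the full-information regret against a stronger adversary, who is charged only for changes of the gradient *at the comparator* (Theorem 8). The two charges coincide for linear losses, so the principle holds for every linear class on every feasible set.

The exponent $1/3$ arises as follows. Small full-information regret implies that each loss in the class has a *certificate*: an action whose gain pays for the fluctuations of all nearby losses. A full-information player reads the certificate off the previous loss, whereas a two-point player has to learn it. Keeping one certificate for $L$ rounds costs $L^2D$ in staleness, and replacing it costs $T/L$ in information. Balancing the two gives $L=(T/D)^{1/3}$. The main technical step shows that certificates can be learned this cheaply from one directional derivative per round.

We use the information-theoretic method of Russo and Van Roy (2016), combined with minimax duality as in Bubeck et al. (2015). Our variance condition is a deviation-dependent form of the Bernstein condition. Its links to mixability are developed by van Erven et al. (2015), and the use of i.i.d. adversaries to study general classes follows Abernethy et al. (2009). Our epochs resemble the focus regions of Bubeck et al. (2017). Paying for gradient differences with Bregman divergences appears in Yan et al. (2024).

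## 2. Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, $\mathbb B$ its unit ball, and $\mathbf e_1,\dots,\mathbf e_n$ the standard basis. Write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The set $\mathcal K$ is compact and convex, with $r\mathbb B\subseteq\mathcal K\subseteq\frac12\mathbb B$. Let $\|h\|_\nabla=\max_{x\in\mathcal K}\|\nabla h(x)\|$.

A *class* $\mathcal F$ is a set of convex functions on $\mathbb R^n$ that have $\lambda$-Lipschitz gradients and satisfy $\|f\|_\nabla\le1$. Every class is assumed to contain the zero function, so that the adversary may skip rounds. We take $\lambda\ge1$, $T\ge2$ and $1\le D\le T$.

The adversary fixes in advance a sequence in $\mathcal F^T$ whose deviation (1) is at most $D$. The player knows $\mathcal F$, $T$ and $D$. With full information, she plays one point and then sees $f_t$. With two-point feedback, she plays two points, sees their losses, and pays the average. Let $R_{\rm full}$ and $R_{\rm two}$ be the minimax expected regrets.

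Let $R_{\rm loc}$ be the full-information minimax regret when the adversary instead chooses a sequence in $\mathcal F^T$ together with a comparator $u\in\mathcal K$, subject only to
$$\sum_{t=2}^T\|\nabla f_t(u)-\nabla f_{t-1}(u)\|^2\le D.$$
Then $0\le R_{\rm full}\le R_{\rm loc}$, and $R_{\rm full}=R_{\rm loc}$ for linear losses.

We write $a\lesssim b$ if $a\le Nb$ for a fixed polynomial $N$ in $n$, $\lambda$ and $\ln(T/r)$. The letters $c$ and $C$ denote positive absolute constants. We need two standard facts, whose proofs are recalled in Appendix A.

**Proposition 1** *Let $I=\mathrm{KL}(P\|Q)$.*

*(a) If $|X-\mathbb E_QX|\le3$ and $0<\kappa\le1/3$, then $|\mathbb E_PX-\mathbb E_QX|\le\kappa\operatorname{Var}_QX+I/\kappa$.*

*(b) $|\mathbb E_PX-\mathbb E_QX|^2\le2I(\mathbb E_PX^2+\mathbb E_QX^2)$. If $0\le X\le h$, each of the two means is at most three times the other plus $2hI$.*

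Our player makes two kinds of queries. A *difference query* at $(y,y')$ returns $f_t(y)-f_t(y')$. A *slope query* at $y$ along $v$ returns $\langle\nabla f_t(y),v\rangle$ and costs $f_t(y)$. For a unit vector $v$, it is implemented by playing $(1-\mu)y$ and $(1-\mu)y+\mu rv$ and taking the difference quotient.

We also move all played points to a finite $\mu^2r$-net of $\mathcal K$, and round observed differences to multiples of $\mu^2r$. Costs, differences and unit slopes then have error $O(\lambda\mu)$. We present the proofs with these errors suppressed. Appendix E checks that their effect vanishes as $\mu\to0$, uniformly over the priors used below.

A rounded player has only finitely many deterministic strategies. The minimax theorem for games in which one side is finite therefore gives the following.

**Lemma 2** *If, for every finitely supported prior on the allowed sequences, some rounded player has expected regret at most $R$, then $R_{\rm two}\le R$.*

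The next lemma, proved in Appendix B, is all that we use about the full-information game.

**Lemma 3** *Let $D\ge10$ and $y,y'\in\mathcal K$. Take either*

- *$V=1+R_{\rm full}$ and $|h|=\|h\|_\nabla$, or*
- *$V=1+R_{\rm loc}$ and $|h|=\max\{\|\nabla h(y)\|,\|\nabla h(y')\|\}$.*

*Let $\eta=2^{-20}/V$. For every finitely supported random $f\in\mathcal F$ with mean $\bar f$, and every differentiable function $m$,*
$$\eta\operatorname{Var}\big(f(y)-f(y')\big)\le\bar f(y)+\bar f(y')-2\min_{\mathcal K}\bar f+\frac VD\,\mathbb E|f-m|^2+\frac VT.$$

## 3. Meta Algorithm

All our upper bounds come from one algorithm, designed for a fixed finitely supported prior. Let $u$ be a best fixed action for the random sequence, and put
$$U=(1-1/T)u+(r/T)W,$$
where $W$ is independent and uniform on $\mathbb B$. Then $U\in\mathcal K$, and competing with $U$ instead of $u$ changes the regret by at most 1.

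Let $\mathbb E_t$ and $\operatorname{Var}_t$ be conditional on the player's history before round $t$. Write $\bar f_t=\mathbb E_tf_t$ and $\bar u_t=\mathbb E_tU$, and let $p_t$ be the conditional density of $U$.

We need a few points that describe the spread of $p_t$ and seldom change. For $z\in\mathbb R^n$ and an invertible matrix $A$, let
$$J_t(z,A)=\mathbb E_t\|A(U-z)\|-\ln|\det A|,\qquad\Phi_t=\inf_{z,A}J_t(z,A).$$
An *epoch* begins by choosing $(z,A)$ with $J_t(z,A)\le\Phi_t+0.05$. It continues as long as $J_t(z,A)\le\Phi_t+0.1$.

Each epoch is divided into *stages*. A stage begins by setting $o=\bar u_t$, and continues as long as the epoch does and $\|A(\bar u_t-o)\|\le1/16$. Its *anchors* are the $2n$ points $o\pm b_k$, where $b_k=A^{-1}\mathbf e_k/16$. We prove the following in Appendix C.

**Lemma 4**

*(a) In every round, $\mathbb E_t\|A(U-z)\|\le2n$ and $\|A\|_{\rm op}\le6n^2T/r$.*

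*(b) Every anchor $y$ lies in $\mathcal K$. It satisfies $\mathbb E_t\|A(U-y)\|\le5n$, and $\mathbb E_t\langle a,A(U-y)\rangle_+\ge1/8$ for all unit vectors $a$.*

*(c) The expected number of stages is $\lesssim1$.*

---

**Algorithm 1** META algorithm

In round $t$:

1. Update the epoch and the stage.
2. Let $x_t$ minimize $\bar f_t$ over $\mathcal K$, and let $y^*$ be an anchor with the largest value of $\bar f_t$.
3. Let $\phi_1(y)=1/2$ if $\langle\nabla\bar f_t(y^*),y-y^*\rangle\ge0$, and $\phi_1(y)=1/(80n)$ otherwise. Let $\phi_2=1-\phi_1$. For $i=1,2$, put $w_i=\mathbb E_t\phi_i(U)$ and $y_i=\mathbb E_t[\phi_i(U)U]/w_i$.
4. List the following queries:
   - the difference at $(y_1,y_2)$, and the slopes at $y_1$ and $y_2$ along each $b_k$;
   - the difference at $(o+b_k,o-b_k)$ for each $k$;
   - at most $2n^2$ *auxiliary* slope queries at $x_t$ or at anchors, specified later.
5. Make at most one listed query, choosing each with probability $q=1/(960n^3)$. If none is chosen, play $x_t$ twice.

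---

The analysis compares the two quantities
$$\Gamma_t=\sum_{i=1}^2\big(\bar f_t(y_i)-\bar f_t(x_t)\big)\quad\text{and}\quad\sigma_t^2=\sum_{k=1}^n\operatorname{Var}_t\nu_{t,k},$$
where $\nu_{t,k}=f_t(o+b_k)-f_t(o-b_k)$. The first measures what the player gains by mostly playing $x_t$. The second measures the fluctuations she must pay for.

**Lemma 5** *Every anchor $y$ satisfies $\bar f_t(y)-\bar f_t(x_t)\le\Gamma_t$.*

**Proof** Write $\nabla\bar f_t(y^*)=\gamma A^\top a$, with $\gamma\ge0$ and $\|a\|=1$. By Lemma 4(b),
$$w_1\langle\nabla\bar f_t(y^*),y_1-y^*\rangle\ge\gamma\Big(\frac12\cdot\frac18-\frac{5n}{80n}\Big)=0.$$
Convexity gives $\bar f_t(y_1)\ge\bar f_t(y^*)\ge\bar f_t(y)$. ■

**Theorem 6** *Suppose that $\eta\,\mathbb E\sum_t\sigma_t^2\lesssim\mathbb E\sum_t\Gamma_t+E$ for some $\eta\in(0,1]$ and $E\ge0$. Then for every $L\ge1$, the expected regret of the META algorithm is $\lesssim L/\eta+E/L$.*

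**Proof** There are at most $6n^2$ queries, and each has expected cost at most $\bar f_t(x_t)+\Gamma_t$. So the player's conditional expected loss is at most $\bar f_t(x_t)+\Gamma_t/(160n)$. For the comparator, convexity gives
$$\begin{aligned}\mathbb E_tf_t(U)&\ge\sum_i\mathbb E_t\Big[\phi_i(U)\big(f_t(y_i)+\langle\nabla f_t(y_i),U-y_i\rangle\big)\Big]\\&=\sum_iw_i\bar f_t(y_i)+\sum_X\operatorname{Cov}_t(\psi_X(U),X).\end{aligned}\tag{2}$$
Here $X$ ranges over the answers to the first group of queries. For $X=f_t(y_1)-f_t(y_2)$, we have $\psi_X=\phi_1$. For $X=\langle\nabla f_t(y_i),b_k\rangle$, we have $\psi_X(U)=16\phi_i(U)\langle\mathbf e_k,A(U-y_i)\rangle$, which has mean zero. Since $w_i\ge1/(80n)$, the first sum in the last line of (2) is at least $\bar f_t(x_t)+\Gamma_t/(80n)$.

To bound the covariances, put $\omega(U)=1+\|A(U-z)\|$. Lemma 4(a) gives $\|A(y_i-z)\|\le160n^2$, so $|\psi_X|\lesssim\omega$. Let $K_t(U)$ be the KL divergence of the law of the round's query and answer given the history and $U$ from their law given the history alone. Each query is made with probability $q$, so the corresponding divergence for its answer is at most $K_t(U)/q$. Applying Proposition 1(a) for each value of $U$, we get for $\kappa\le1/3$ that
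$$|\operatorname{Cov}_t(\psi_X(U),X)|\lesssim\kappa\operatorname{Var}_tX+\mathbb E_t[\omega(U)K_t(U)]/\kappa.\tag{3}$$

Next we show that $\operatorname{Var}_tX\lesssim\sigma_t^2+\Gamma_t$. Let
$$g_t=\nabla f_t(x_t),\qquad B_t(y)=f_t(y)-f_t(x_t)-\langle g_t,y-x_t\rangle\in[0,2].$$
The optimality of $x_t$ gives $\langle\mathbb E_tg_t,y-x_t\rangle\ge0$ on $\mathcal K$. Hence
$$\mathbb E_tB_t(y)\le\Gamma_t\quad\text{whenever $y$ is an anchor, $y_1$, or $y_2$.}\tag{4}$$
As $\nu_{t,k}=2\langle g_t,b_k\rangle+B_t(o+b_k)-B_t(o-b_k)$ and $B_t^2\le2B_t$, it follows that $\operatorname{Var}_t\langle g_t,b_k\rangle\lesssim\sigma_t^2+\Gamma_t$. The claim for the slopes at $y_i$ follows from (4) and the inequality $\|\nabla f_t(y_i)-g_t\|^2\le2\lambda B_t(y_i)$ (Nesterov, 2004, Theorem 2.1.5). The claim for the difference follows from
$$f_t(y_1)-f_t(y_2)=\langle g_t,y_1-y_2\rangle+B_t(y_1)-B_t(y_2),$$
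because $y_1-y_2$ has coordinates of size $O(n^2)$ in the basis $(b_k)$.

It remains to sum the last term of (3). By Bayes' rule, $K_t(U)$ is the mean of $\ln(p_{t+1}(U)/p_t(U))$ given the history and $U$. The weight $\omega$ is fixed during an epoch, so these terms telescope. Every $p_t$ is at most $p_{\max}=1/\operatorname{vol}((r/T)\mathbb B)$. Thus an epoch starting in round $s$ contributes at most
$$\mathbb E_s\Big[\omega(U)\ln\frac{p_{\max}}{p_s(U)}\Big]\le\mathbb E_s[\omega(U)]\,\ln\Big(p_{\max}\operatorname{vol}(\mathcal K)\max_{\mathcal K}\omega\Big)\lesssim1.$$
Here we used Jensen's inequality under the law reweighted by $\omega$, and the bound $\omega\le1+2n+\|A\|_{\rm op}$ on $\mathcal K$.

By Lemma 4(c), for some polynomial $N$ the expected regret is at most
$$1+\frac N\kappa+N\kappa\,\mathbb E\sum_t(\sigma_t^2+\Gamma_t)-\frac1{160n}\,\mathbb E\sum_t\Gamma_t.$$
Take $\kappa=\eta/(N'L)$ for a sufficiently large polynomial $N'$. After substituting the hypothesis, the total coefficient of $\mathbb E\sum_t\Gamma_t$ is negative, and the theorem follows. ■

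Our first bound on the variances uses the idea of Chiang, Lee and Lu (2013) of remembering the latest answer to each query.

**Lemma 7** *Let $\xi_t$ be the answer to a listed difference query or unit slope query that stays the same throughout each stage. Then $\mathbb E\sum_t\operatorname{Var}_t\xi_t\lesssim D$.*

**Proof** Let $e_t$ be $\xi_t$ minus the latest answer seen in the current stage, or $\xi_t$ itself if there is none. Then $\operatorname{Var}_t\xi_t\le\mathbb E_te_t^2$, and
$$e_{t+1}^2\le(1+q)e_t^2\,\mathbf 1\{\text{not queried in round }t\}+\tfrac2q\|f_{t+1}-f_t\|_\nabla^2+\mathbf 1\{\text{a stage starts at }t+1\}.$$
Taking expectations and summing shows that $q^2\sum_t\mathbb Ee_t^2$ is at most $2D/q$ plus the expected number of stages. ■

In particular, $\mathbb E\sum_t\sigma_t^2\lesssim D$. Theorem 6 with $\eta=1$ and $L=\sqrt D$, followed by Lemma 2, recovers the known bound
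$$R_{\rm two}\lesssim\sqrt D.\tag{5}$$
This settles the case $D<10$ in the next two sections, where we therefore assume $D\ge10$.

## 4. Linear Loss Functions

A change in a linear loss is visible at every point. We prove a bound for all classes in terms of $R_{\rm loc}$, of which the linear case is a consequence.

As auxiliary queries, take the slopes at each anchor along each $\mathbf e_i$. Apply the second case of Lemma 3 to the conditional law of $f_t$, with $y,y'=o\pm b_k$ and $m=\bar f_t$. By Lemma 5, with $V=1+R_{\rm loc}$,
$$\eta\operatorname{Var}_t\nu_{t,k}\le2\Gamma_t+\frac VD\sum_{\pm}\sum_{i=1}^n\operatorname{Var}_t\langle\nabla f_t(o\pm b_k),\mathbf e_i\rangle+\frac VT.$$
Lemma 7 now gives $\eta\,\mathbb E\sum_t\sigma_t^2\lesssim\mathbb E\sum_t\Gamma_t+V$. Theorem 6 with $L=1$ and Lemma 2 yield the following.

**Theorem 8** *Every class satisfies $R_{\rm two}\lesssim1+R_{\rm loc}$. In particular, every class of linear losses satisfies $R_{\rm two}\lesssim1+R_{\rm full}$.*

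## 5. Convex Loss Functions

For a general class, the player may remain uncertain about $f_t$ in places she never visits. Applying Lemma 3 to her posterior is then too expensive. We use a dual form of the lemma instead.

Let $V=1+R_{\rm full}$ and $\eta=2^{-20}/V$, and let $\mathcal F_0$ be the finite set of losses that occur under the prior. Let $\mathcal N$ be a product of $1/T$-nets of $\mathcal K$ and $[-1,1]$, with $|\mathcal N|\le(3T)^{n+1}$.

**Lemma 9** *For every $m\in\mathcal F$ and every pair of anchors $o\pm b$, there is a* certificate *$(y,\zeta)\in\mathcal N$ such that all $f\in\mathcal F_0$ satisfy*
$$\eta\big(f(o+b)-f(o-b)-\zeta\big)^2\le f(o+b)+f(o-b)-2f(y)+\frac VD\|f-m\|_\nabla^2+\frac{7V}T.$$

**Proof** Replace $7V/T$ by $V/T$, and consider the right side minus the left side. This is continuous and concave in $(y,\zeta)\in\mathcal K\times[-1,1]$. By Lemma 3, its average under any distribution on $\mathcal F_0$ is nonnegative at some $(y,\zeta)$. The minimax theorem gives one pair that works for all $f\in\mathcal F_0$. Rounding that pair to $\mathcal N$ costs at most $(2+4\eta)/T\le6V/T$. ■

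A certificate is accurate near $m$. But since $\|f-m\|_\nabla\le2$, even a certificate for the *wrong* $m$ has slack at most $h=11V/D$. This is why one unit of information about the certificate will cost only about $h$.

The difficulty is that this protection is one-sided, and that the player sees only one projection of the gradient. The next lemma, proved in Appendix D, handles both issues.

**Lemma 10** *Let $P$ be a finitely supported law of $((g,\beta),\theta)$, where $g,\theta\in\mathbb R^n$ and $\beta\ge0$. Let $Q$ be the product of its two marginals, and let $X=\langle g,\theta\rangle$. Suppose that $X\ge-\beta-h$ almost surely under $Q$, where $h>0$. Then there is an independent Gaussian vector $v$, whose law depends only on that of $\theta$, such that*
$$\mathbb E_Q|X|+\mathbb E_P\min\{|X|,h\}\lesssim(\mathbb E_QX)_++\mathbb E\beta+\mathbb E_PX_-+hI,$$
*where $I$ is the mutual information under $P$ between $\theta$ and $(v,\langle g,v\rangle)$.*

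To instantiate the META algorithm, let $L=\lceil(T/D)^{1/3}\rceil$. Cut the stages after every round that is a multiple of $L$, and call the pieces *segments*. For a segment starting in round $s$, let $Z_k=(y,\zeta)$ be a certificate for $m=f_s$ and the anchors $o\pm b_k$. The player does not know $Z_k$, but she knows its posterior. Her $k$th auxiliary query is the slope at $x_t$ along the Gaussian vector that Lemma 10 assigns to the posterior law of $\theta=2(o-y)$.

**Lemma 11** $\eta\,\mathbb E\sum_t\sigma_t^2\lesssim\mathbb E\sum_t\Gamma_t+VL^2$.

**Proof** Fix $k$, a round $t$ in a segment starting at $s$, and the history. Let $P$ be the posterior law of the sequence and $Z_k$. Let $Q$ make $Z_k$ independent of the sequence, with the same marginals. Put
$$\nu=\nu_{t,k},\qquad X=\langle g_t,\theta\rangle,\qquad\beta=B_t(o+b_k)+B_t(o-b_k),\qquad d_t=\frac VD\|f_t-f_s\|_\nabla^2+\frac{7V}T.$$
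Since $f_t(o+b_k)+f_t(o-b_k)-2f_t(y)=X+\beta-2B_t(y)$, Lemma 9 gives
$$\eta(\nu-\zeta)^2\le X+\beta+d_t\ \text{ under }P,\qquad\eta(\nu-\zeta)^2\le X+\beta+h\ \text{ under }Q.\tag{6}$$

The second inequality verifies the hypothesis of Lemma 10, and the first gives $\mathbb E_PX_-\le\mathbb E_t(\beta+d_t)$. By (4), $\mathbb E_t\beta\le2\Gamma_t$. The optimality of $x_t$, convexity and Lemma 5 give
$$\mathbb E_QX\le2\langle\mathbb E_tg_t,o-x_t\rangle\le2\Gamma_t.$$
Let $I_t$ be the mutual information, given the history, between $Z_k$ and the round's query and answer. Any one listed query carries information at most $I_t/q$. Therefore Lemma 10 yields
$$\mathbb E_Q|X|+\mathbb E_P\min\{|X|,h\}\lesssim\Gamma_t+\mathbb E_td_t+hI_t.\tag{7}$$

Now let $\varphi=\min\{\eta(\nu-\zeta)^2,h\}$, which is a function of $Z_k$ and the answer to a listed query. By (6) and Proposition 1(b),
$$\begin{aligned}\eta\operatorname{Var}_t\nu&\le\eta\,\mathbb E_Q(\nu-\zeta)^2\le\mathbb E_Q[\varphi+|X|+\beta],\\ \mathbb E_Q\varphi&\le3\,\mathbb E_P\varphi+2hI_t/q\le3\,\mathbb E_P[\min\{|X|,h\}+\beta+d_t]+2hI_t/q.\end{aligned}$$
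Together with (7), these show that $\eta\operatorname{Var}_t\nu\lesssim\Gamma_t+\mathbb E_td_t+hI_t$.

We sum over the rounds. By the Cauchy–Schwarz inequality, $\|f_t-f_s\|_\nabla^2$ is at most $L$ times the deviation within the segment. Hence $\sum_td_t\le VL^2+7V$. The quantity $I_t$ is the expected decrease in the posterior entropy of $Z_k$, so its expected sum over a segment, given the history at its start, is at most $\ln|\mathcal N|$. The expected number of segments is $\lesssim1+T/L$. Consequently
$$h\,\mathbb E\sum_tI_t\lesssim\frac VD\Big(1+\frac TL\Big)\le2VL^2.$$
Summing over $k$ completes the proof. ■

Theorem 6 now bounds the regret by $L/\eta+VL\lesssim VL$. With Lemma 2 and (5), we obtain our main upper bound.

**Theorem 12** *For every feasible set and class as in Section 2, and all $1\le D\le T$,*
$$R_{\rm two}\lesssim\min\big\{\sqrt D,\ (T/D)^{1/3}(1+R_{\rm full})\big\}.$$
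*In particular, $R_{\rm two}\lesssim T^{1/5}(1+R_{\rm full})$.*

## 6. A Matching Lower Bound

We construct a class in which each loss carries a table of signs, stored where it is expensive to play. The table determines the signs of rare shocks. A full-information player who reads it can be hurt only if the adversary spends a large amount of deviation.

We first let the diameter, the gradients and the smoothness be bounded by absolute constants, and rescale at the end. Let $T\ge6$, and put
$$L=\max\{2,\lceil(T/D)^{1/3}\rceil\},\qquad M=\lfloor T/(3L)\rfloor\ge1,\qquad\rho=L^{-1/2},\qquad0<\Delta\le\frac1{8L}.$$
Choose unit vectors $a_1,\dots,a_M\in\mathbb R^k$ with pairwise inner products at most $1/2$. Random sign vectors show that $k=O(\ln T)$ suffices. An action is a pair $(x,w)\in\mathbb R^{k+2}\times\mathbb R^k$ with $\|x\|\le1$ and $\|w\|\le2$.

Let $\chi(w)=\frac1{64}(1-4\|w\|^2)_+^2$, whose gradient is $\frac12$-Lipschitz. The *bumps* $\chi(w-a_i)$ are positive on disjoint open balls, on which $\|w\|\ge1/2$.

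The class consists of zero and the functions
$$f(x,w)=\langle\ell,x\rangle+\|w\|^2+\sum_{i=1}^M\big(1+\tau_i+\alpha\mathbf 1\{i=j\}\big)\chi(w-a_i).$$
Here $\tau\in\{-1,1\}^M$ is the *table*, $j\in\{1,\dots,M\}$ is the *index*, and $\alpha\in[0,\rho]$. The vector $\ell$ may always be zero. When $\alpha=\rho$, it may also be
$$\frac\Delta{L-1}(a_j,1,0)\quad\text{(a quiet loss)}\qquad\text{or}\qquad\Delta(-a_j,-1,\tau_j)\quad\text{(a shock)}.$$
The bump heights lie in $[0,3]$. So these functions are convex and $4$-smooth on the whole space, and $w=0$ is optimal for all of them.

**Lemma 13** *Some full-information player has regret $O(\Delta\sqrt D\ln T)$ on every sequence from this class of deviation $O(D)$.*

**Proof** If $f_{t-1}$ has table $\tau$ and index $j$, let $Y_t=3\Delta(8a_j,-7,2\tau_j)$. Any index may be used when $\alpha=0$. If $t=1$ or $f_{t-1}=0$, let $Y_t=0$. We claim that for $t\ge2$,
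$$\|\ell_t\|^2-\langle\ell_t,Y_t\rangle\le C\Delta^2\|f_t-f_{t-1}\|_\nabla^2.\tag{8}$$
This is clear if $\ell_t=0$. The left side is always $O(\Delta^2)$. So (8) also holds if $f_{t-1}=0$ or the table changes, since then $\|f_t-f_{t-1}\|_\nabla\ge c$.

In the remaining cases, let $i$ be the index of $f_t$. The number $8\langle a_i,a_j\rangle-7$ equals $1$ if $i=j$, and is at most $-3$ otherwise.

- For a shock with any index, $\langle\ell_t,Y_t\rangle\ge3\Delta^2=\|\ell_t\|^2$.
- For a quiet loss with $i=j$, $\langle\ell_t,Y_t\rangle=3\Delta^2/(L-1)\ge\|\ell_t\|^2$.
- For a quiet loss with $i\ne j$, the left side of (8) is $O(\Delta^2/L)$. The height of bump $i$ changes by $\rho$, so $\|f_t-f_{t-1}\|_\nabla^2\ge c/L$.

This proves (8).

The player uses the logarithmic barrier of the ball (Abernethy et al., 2008), with a bias in the spirit of Bubeck et al. (2019). Let $\gamma=33\Delta\sqrt D$, so that $\|\ell_t\|,\|Y_t\|\le\gamma$. Define
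$$G(S)=\gamma+\sqrt{\|S\|^2+\gamma^2},\qquad\Psi(S)=G(S)-\gamma\ln G(S),\qquad S_t=\sum_{s\le t}\ell_s.$$
She plays $w=0$ and $x_t=-(S_{t-1}+Y_t)/G(S_{t-1})$, which is feasible.

We have $\nabla\Psi(S)=S/G(S)$ and $\nabla^2\Psi(S)\preceq I/G(S)$. Moreover, $G\ge G(S_{t-1})/2$ on the segment from $S_{t-1}$ to $S_t$. Taylor's theorem gives
$$\langle\ell_t,x_t\rangle\le\Psi(S_{t-1})-\Psi(S_t)+\frac{\|\ell_t\|^2-\langle\ell_t,Y_t\rangle}{G(S_{t-1})}.$$
The best fixed action has loss $-\|S_T\|$. Summing and using (8), the regret is at most
$$\gamma+\gamma\ln(T+1)+O(\Delta^2D/\gamma)=O(\Delta\sqrt D\ln T).\qquad\blacksquare$$

**Lemma 14** *There is a distribution on sequences from this class, each of deviation $O(D)$, on which every two-point player has expected regret $\Omega(\Delta L\sqrt D)$. This holds even if she also sees the gradients at her two actions.*

**Proof** Draw one table uniformly and use it throughout. Block $j=1,\dots,M$ has index $j$ and consists of three parts of $L$ rounds each.

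1. In the first part, $\ell=0$ and $\alpha$ rises from $0$ to $\rho$ in equal steps.
2. In the second part, $\alpha=\rho$. Until a shock occurs, each round is independently a shock with probability $1/L$, and quiet otherwise. After the shock, $\ell=0$.
3. In the third part, $\ell=0$ and $\alpha$ falls to $0$ in equal steps.

Any remaining rounds repeat the last loss. A block has deviation $O(\rho^2/L+\Delta^2)=O(L^{-2})$, so the total is $O(T/L^3)=O(D)$.

The first $k+1$ coordinates of $\ell_t$ have mean zero given the table and the past. They therefore contribute nothing to the player's expected loss. The last coordinate is nonzero only at shocks.

Say that bump $j$ is *visited* when a played point makes it positive. Until bump $j$ is visited or the shock of block $j$ occurs, the player's observations do not depend on $\tau_j$. Thus shocks of blocks whose bumps have not yet been visited contribute zero in expectation through the last coordinate, and each other shock contributes at least $-\Delta$. Each point visits at most one bump, and a visit costs at least $1/8\ge\Delta$ through the term $\|w\|^2$. Hence the player's expected total loss is nonnegative.

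The best fixed action has loss at most $-\Delta|\sum_j\tau_j|$, where the sum is over the blocks containing a shock. Each block contains one with probability at least $1-1/e$, independently of the table and of the other blocks. By Khintchine's inequality, the expected regret is
$$\Omega(\Delta\sqrt M)=\Omega(\Delta L\sqrt D).\qquad\blacksquare$$

Now shrink the feasible set by a factor of 5, and multiply the losses by a small absolute constant. The assumptions of Section 2 then hold with $\lambda=1$ and $r=1/5$, and the sequences of Lemma 14 have deviation at most $D$. Every sequence allowed after rescaling had deviation $O(D)$ before it, so Lemma 13 applies. Choosing $\Delta=\min\{1/(8L),\ cV/(\sqrt D\ln T)\}$, we obtain the following.

**Theorem 15** *For all $T\ge6$, $1\le D\le T$ and $V\ge1$, there are a feasible set and a class in dimension $O(\ln T)$, with $\lambda=1$ and $r=1/5$, such that*
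$$R_{\rm full}\le V\qquad\text{and}\qquad R_{\rm two}\ge c\min\Big\{\sqrt D,\ \frac{(T/D)^{1/3}V}{\ln T}\Big\}.$$

In this dimension, the factor hidden in Theorem 12 is polylogarithmic in $T$, so the two theorems match up to logarithmic factors. We do not determine the exponent in a fixed dimension, where smoothness limits the size of the table that a loss can carry.

## Appendix A. Proof of Proposition 1

For (a), apply the Donsker–Varadhan inequality $\mathbb E_PY\le I+\ln\mathbb E_Qe^Y$ to $Y=\pm\kappa(X-\mathbb E_QX)$, and use $e^y\le1+y+y^2$ for $|y|\le1$.

For (b), let $p$ and $p'$ be densities of $P$ and $Q$. Write $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$, apply the Cauchy–Schwarz inequality, and use $\int(\sqrt p-\sqrt{p'})^2\le I$. If $0\le X\le h$, the resulting bound on the difference of the means is at most $\frac12(\mathbb E_PX+\mathbb E_QX)+hI$, which gives the last claim.

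## Appendix B. Proof of Lemma 3

Let $\nu=f(y)-f(y')\in[-1,1]$, and put
$$\sigma^2=\operatorname{Var}\nu,\qquad\gamma=\bar f(y)+\bar f(y')-2\min_{\mathcal K}\bar f,\qquad d=\mathbb E|f-m|^2.$$
Note that $|\mathbb E\nu|\le\gamma$. Suppose that the claim fails, and set $k=\lceil256V^2/\sigma^2\rceil$. Then $k\le512V^2/\sigma^2$, so
$$k\le T,\qquad k\gamma\le V,\qquad kd\le2^{-11}D.$$

Draw $f_1,\dots,f_k$ independently from the law of $f$. Let $\tau$ be the first $t$ with $\sum_{s=2}^t|f_s-f_{s-1}|^2>D-5$, or $k$ if there is none. The adversary plays $f_1,\dots,f_\tau$ followed by zeros, and uses the better of $y$ and $y'$ as comparator. Each increment of the sum is at most 4, and the final jump to zero adds at most 1, so the budget is always respected. By Markov's inequality,
$$\Pr[\tau<k]\le\frac{4kd}{D-5}\le2^{-8}.$$

Let $S_t=\sum_{s\le t}(f_s(y)-f_s(y')-\mathbb E\nu)$. We have $\mathbb ES_k^4\le3k^2\sigma^4+4k\sigma^2\le4k^2\sigma^4$. Hölder's inequality gives
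$$\mathbb E|S_k|\ge\frac{(\mathbb ES_k^2)^{3/2}}{(\mathbb ES_k^4)^{1/2}}\ge\frac{\sigma\sqrt k}2.$$
Also $\mathbb E(S_k-S_\tau)^2=\sigma^2\mathbb E(k-\tau)\le2^{-8}k\sigma^2$. Hence $\mathbb E|S_\tau|\ge\sigma\sqrt k/4\ge4V$.

Every player has expected loss at least $\mathbb E\tau\cdot\min_{\mathcal K}\bar f$. By Wald's identity, the comparator has expected loss at most
$$\tfrac12\mathbb E\tau\,\big(\bar f(y)+\bar f(y')\big)-\tfrac12\big(\mathbb E|S_\tau|-k\gamma\big).$$
So the expected regret is at least $2V-k\gamma\ge V$. This contradicts the definition of $V$.

## Appendix C. Proof of Lemma 4

For (a), comparing $(z,A)$ with $(z,A/2)$ gives $\frac12\mathbb E_t\|A(U-z)\|\le n\ln2+0.1\le n$. Moreover, $W$ is symmetric and independent of $u$ and the history, and $\mathbb E|W_1|\ge\mathbb EW_1^2=1/(n+2)$. So every pair $(z,A)$ satisfies
$$\mathbb E_t\|A(U-z)\|\ge\frac rT\,\mathbb E\|AW\|\ge\frac{r\|A\|_{\rm op}}{3nT}.\tag{9}$$
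This proves the bound on $\|A\|_{\rm op}$.

For (b), fix a unit vector $a$. Let $A'=(I+aa^\top)A$, and choose $z'$ so that
$$A'(U-z')=A(U-z)+a\langle a,A(U-\bar u_t)\rangle.$$
The determinant doubles, so comparison with $(z',A')$ gives $\mathbb E_t|\langle a,A(U-\bar u_t)\rangle|\ge\ln2-0.1$. This variable has mean zero, so its positive part has mean at least $1/4$. An anchor $y$ has $\|A(y-\bar u_t)\|\le1/8$, and $\|A(\bar u_t-z)\|\le2n$ by (a). Both inequalities of (b) follow. If $y$ were outside $\mathcal K$, a separating hyperplane would contradict the lower bound.

For (c), note that $\Phi_t\le J_t(0,I)\le1$. By (9) and $|\det A|\le\|A\|_{\rm op}^n$, we also have $\Phi_t\ge-n\ln(3n^2T/r)$. Let $t_i$ be the start of epoch $i$, or $T+1$ if there is no such epoch. For a fixed pair, $J_t(z,A)$ is a martingale. Optional stopping gives
$$\mathbb E\Phi_{t_{i+1}}\le\mathbb E\Phi_{t_i}+0.05\Pr[t_i\le T]-0.1\Pr[t_{i+1}\le T].$$
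Summing over $i$ bounds the expected number of epochs by $O(n\ln(nT/r))$.

Now condition on the history at the start of an epoch. The martingale $m_t=A(\bar u_t-z)$ has norm at most $2n$ while the epoch lasts. Define the convex function
$$\psi(m)=\begin{cases}\|m\|^2&\text{if }\|m\|\le3n,\\6n\|m\|-9n^2&\text{otherwise.}\end{cases}$$
Suppose that $\|m\|\le2n$ and $\|m'-m\|\ge1/16$. Then $\psi(m')-\psi(m)-\langle\nabla\psi(m),m'-m\rangle\ge1/256$, because equality holds at distance $1/16$ and the left side increases along rays from $m$.

Every stage but the last in the epoch ends with such a move, and the linear terms have mean zero by optional stopping. At the end of the epoch, the expectation of $\psi(m_t)$ is at most $6n\,\mathbb E\|A(U-z)\|\le12n^2$. So the epoch has $O(n^2)$ stages in expectation.

## Appendix D. Proof of Lemma 10

We may assume that $\theta$ is not identically zero, and restrict to the span of its values. There $g'\mapsto\mathbb E|\langle g',\theta\rangle|$ is a norm. By John's theorem, every norm in dimension at most $n$ is within a factor $\sqrt n$ of a Euclidean norm. So after mutually dual changes of coordinates for $g$ and $\theta$, which preserve $X$,
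$$\|g'\|\le\mathbb E|\langle g',\theta\rangle|\le\sqrt n\,\|g'\|\quad\text{for every fixed }g'.\tag{10}$$
Let $v$ be standard Gaussian in the new coordinates of $\theta$.

Put $M=\mathbb E_Q|X|$ and $s=\|g\|\|\theta\|\ge|X|$. By (10), $\mathbb E\|g\|\le M$ and $\mathbb E\|\theta\|\le n^{3/2}$. Together with the Cauchy–Schwarz inequality, this gives
$$\mathbb E_Qs\le n^{3/2}M,\qquad\mathbb E_Q[X^2/s]\ge n^{-3/2}M,\tag{11}$$
where $0/0=0$.

We build a statistic that distinguishes $P$ from $Q$ when $M$ is large. Let $\Lambda=20n^3h$, and define
$$G=\|\theta\|\langle g,v\rangle,\qquad H=\frac{\langle\theta,v\rangle}{\|\theta\|},\qquad a=\min\{|G|,\Lambda\},\qquad S=\big(H^2-1-H\operatorname{sgn}G\big)\,a.$$
These are functions of $\theta$ and the observation $(v,\langle g,v\rangle)$, so Proposition 1 applies to them with divergence $I$. When $s=0$, we have $a=S=0$.

Given $(g,\theta)$ with $s>0$, we can write $G=sZ$ and $H=\varrho Z+\sqrt{1-\varrho^2}Z'$, where $\varrho=X/s$ and $Z,Z'$ are independent standard Gaussians. Let
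$$\pi_0=\Pr[s|Z|\le\Lambda],\qquad\pi_1=\mathbb E\big[|Z|\,\mathbf 1\{s|Z|\le\Lambda\}\big].$$
The identities $\mathbb E[ZF(Z)]=\mathbb EF'(Z)$ and $\mathbb E[(Z^2-1)F(Z)]=\mathbb E[ZF'(Z)]$ give
$$\mathbb E_vS=\frac{X^2}s\pi_1-X\pi_0.\tag{12}$$
Since $\pi_1\le\pi_0\,\mathbb E|Z|\le\pi_0$, we get
$$\mathbb E_PS\le2\,\mathbb E_PX_-.\tag{13}$$

For the mean under $Q$, note that $\pi_1+1-\pi_0\ge0.3$. Indeed, $\pi_1\ge0.3$ if $s\le\Lambda$, and $1-\pi_0\ge0.3$ otherwise. Also $1-\pi_0\le s/\Lambda$. Under $Q$, the hypothesis gives $X=|X|-2X_-\ge X^2/s-2\beta-2h$. Substituting this into the term $X(1-\pi_0)$ of (12),
$$\mathbb E_vS=\frac{X^2}s\pi_1+X(1-\pi_0)-X\ge0.3\,\frac{X^2}s-2\beta-\frac{2hs}\Lambda-X.$$
By (11) and the choice of $\Lambda$,
$$\mathbb E_QS\ge0.2\,n^{-3/2}M-2\,\mathbb E\beta-\mathbb E_QX.\tag{14}$$

It remains to bound second moments. The Cauchy–Schwarz inequality gives $\mathbb E_vS^2\le C(\mathbb E_va^4)^{1/2}\le C\Lambda\min\{s,\Lambda\}$. We also have $\frac12\min\{s,\Lambda\}\le\mathbb E_va\le s$. Applying Proposition 1(b) to $a\in[0,\Lambda]$,
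$$\mathbb E_P\min\{s,\Lambda\}\le6n^{3/2}M+4\Lambda I.\tag{15}$$
Applying it to $S$, and using (11) and (15),
$$\mathbb E_QS-\mathbb E_PS\le C\sqrt{\Lambda I\,(n^{3/2}M+\Lambda I)}\le0.1\,n^{-3/2}M+Cn^3\Lambda I.$$
With (13) and (14), this proves the claimed bound on $M$. The bound on $\mathbb E_P\min\{|X|,h\}$ then follows from (15).

## Appendix E. Rounding Errors

For the rounded player, all posteriors and information quantities refer to the rounded answers. Each posterior on sequences is the prior conditioned on a subset of its finite support, so the choices in Algorithm 1 raise no measurability issue. Lemmas 4 and 5 and both telescoping arguments hold exactly.

Let $\varepsilon=O(\lambda\mu)$ bound the error of a query. The total cost changes by at most $T\varepsilon$. Answers enter the analysis in only four places.

1. In (3), we apply Proposition 1(a) to the rounded answer. Its variance changes by $O(\varepsilon)$, and its covariance with $\psi_X$ by $O(\varepsilon\,\mathbb E_t|\psi_X|)\lesssim\varepsilon$.
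2. In Lemma 7, the recursion gains an additive term $O(\varepsilon)$.
3. In Lemma 11, the value of $\varphi$ changes by $O(\varepsilon)$.
4. In Appendix D, we apply Proposition 1(b) to the versions of $a$ and $S$ computed from the rounded answer.

For the last item, our application has $\|\theta\|\le2$ in the original coordinates. By (10), the covariance of $v$ in those coordinates has operator norm at most 4. The error in $G$ is at most $\varepsilon$ times the new norm of $\theta$ times the original norm of $v$. Each of $a$, $S$ and $S^2$ is Lipschitz in $G$ with constant $C(1+\Lambda)(1+H^4)$. So their means under $P$ and $Q$ change by at most $\varepsilon'=C(1+\Lambda)n^2\varepsilon$. The resulting extra term $\sqrt{I\varepsilon'}$ is at most $\Lambda I+\varepsilon'/\Lambda$.

The term $\Lambda I$ is absorbed into the constants. Every other new term tends to zero with $\mu$, at a rate that does not depend on the prior. A single sufficiently small $\mu$ therefore works in Lemma 2.
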